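# Speed Boundary of Dataset Distillation: Saturation and Rigidity Laws for Trajectory Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory matching asks a short run on distilled data to follow a long run on real data. We ask how well this can be done when the number of distilled samples is unlimited, and prove two laws.

(i) A *saturation law*. When $N$ synthetic steps each stand for at least two real steps over a fixed training horizon, the smallest path-matching error is $\Theta(N^{-2})$, unless an explicit commutator of the real loss vanishes identically. The lower bound holds for all synthetic losses with a given smoothness constant, even if the data change at every step.

(ii) A *rigidity law*. Near a nondegenerate minimum of an analytic loss, endpoints can be matched exactly at one compression ratio if and only if they can at every ratio. We characterize these losses by a normal form. When the Hessian has simple spectrum, they are exactly the sums of univariate functions of orthogonal coordinates.

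Thus trajectory matching has a floor that no sample size removes, and under compression it is not interchangeable with gradient matching.

## 1 Introduction

*Dataset distillation* (Wang et al., 2018) replaces $n$ real examples by $k$ synthetic ones. Its main objectives match gradients (GM; Zhao et al., 2021), feature distributions (DM; Zhao & Bilen, 2023), or training trajectories (TM; Cazenavette et al., 2022). Appendix A reviews related work.

Luo & Xu (2025) analyze all three through one matching discrepancy $\Delta$. They attribute the saturation of performance to an irreducible error $\Delta^\star$, and argue that the three objectives are exchangeable. Their $\Delta^\star$ vanishes at $k=n$, however, and their TM objective compares synthetic step $t$ with real step $t$. In practice one synthetic step stands for many real ones, and then even the real dataset is an imperfect solution. This suggests a counterpart to their utility boundary:

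> *With unlimited synthetic data, how closely can a short training run follow a long one?*

For quadratic losses it can do so exactly (Li et al., 2026). For a single synthetic step, exactness means that an iterate of gradient descent has a symmetric Jacobian, a property studied by Charles & Rush (2022). This test does not extend to longer runs, since every matrix with positive determinant is a product of five positive definite matrices (Ballantine, 1968). One must therefore exclude the possibility that later steps repair the errors of earlier ones.

Our contributions are as follows.

- *Saturation law.* The optimal path-matching error is of order $N^{-2}$, and we identify exactly when it is smaller (Theorem 3.2).
- *Separation of surrogates.* Exact GM gives path error of order $N^{-1}$, while near-optimal TM forces $\Delta\gtrsim N^{-1}$ (Corollary 3.3).
- *Rigidity law.* We characterize the analytic losses that admit exact endpoint compression near a nondegenerate minimum. This also answers a question of Charles & Rush for that class (Theorem 4.2, Corollary 4.3).
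- *Endpoint rate.* For a fixed smooth synthetic loss, matching only endpoints generically cannot improve the exponent $2$ (Theorem 4.5).

## 2 Preliminaries and Problem Setup

**Real run.** Let $f:\mathbb R^p\to\mathbb R$ be the real training loss, and write $F=\nabla f$ and $H=\nabla^2f$. The real run takes $M$ steps
$$\theta^{(\tau)}_{j+1}=\Phi(\theta^{(\tau)}_j),\qquad \Phi=\mathrm{id}-\eta F,$$
and has horizon $T=M\eta$. A constant positive definite preconditioner can be removed by a linear change of variables.

**Synthetic run.** The synthetic run has the same initialization and takes $N$ steps
$$\theta^{(s)}_{t+1}=\theta^{(s)}_t-h\nabla g_t(\theta^{(s)}_t),\qquad h=T/N=r\eta .$$
Here $r=M/N$ is the *compression ratio*, and $g_t$ is the loss on the synthetic data used at step $t$. Learned learning rates are absorbed into $g_t$. If $g_t=g$ for all $t$, we write $\Psi=\mathrm{id}-h\nabla g$.

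**Unlimited data.** Let $\mathcal G_L$ be the set of all sequences $(g_t)$ of functions with $L$-Lipschitz gradients. A *smooth class* is a set of $C^\infty$ functions whose derivatives of each order $m\ge1$ are bounded uniformly over the set. Both kinds of bounds are preserved by averaging. If per-example losses satisfy them, then so do datasets of every size.

**Surrogates.** For an initialization drawn from $\mathsf P$, define
$$\mathcal M_{\rm path}=\frac1N\sum_{t=1}^N\mathbb E\|\theta^{(s)}_t-\theta^{(\tau)}_{rt}\|,\qquad
\mathcal M_{\rm end}=\mathbb E\|\theta^{(s)}_N-\theta^{(\tau)}_M\|,\qquad
\Delta=\sup_{t,\theta}\|\nabla g_t(\theta)-F(\theta)\|.$$
The first requires an integer $r$. At $r=1$ it is the TM surrogate of Luo & Xu with uniform weights, averaged over the initialization.

**Assumption 2.1 (Regularity).** The loss $f$ is $C^\infty$, with bounded derivatives of each order $m\ge1$. The law $\mathsf P$ has a continuous positive density.

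This assumption is in force except in Theorem 4.2, Corollary 4.3(a,b) and Remark 4.4.

## 3 Saturation Law for Path Matching

**Definition 3.1 (Curvature commutator).** With $[X,Y]=XY-YX$, let
$$\mathfrak C_f=\big[H,\tfrac12\nabla^2\|F\|^2\big]=\big[H,\nabla^3f[F]\big].$$
It measures how the eigenvectors of the Hessian rotate along the gradient.

**Theorem 3.2 (Saturation law).** *Let $L>\sup\|H\|$. There are $c,C,h_0>0$, depending only on $f,\mathsf P,T,L$, such that the following hold for every integer $r\ge2$ and every $h=T/N\le h_0$.*

*(i) If $\mathfrak C_f\not\equiv0$, then*
$$c\,h^2\ \le\ \inf_{\mathcal G_L}\mathcal M_{\rm path}\ \le\ C\,h^2 .$$
*The upper bound is achieved by the single loss $g^\star=f-\frac{h-\eta}{4}\|F\|^2$.*

*(ii) If $\mathfrak C_f\equiv0$, then $\inf_{\mathcal G_L}\mathcal M_{\rm path}\le Ch^3$.*

**Corollary 3.3 (GM and TM separate).** *In case (i), after decreasing $c$ and $h_0$, every element of $\mathcal G_L$ satisfies*
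$$\mathcal M_{\rm path}+\Delta\ge c\,h .$$

**Corollary 3.4 (Logistic regression).** *For logistic regression on linearly independent inputs, case (i) holds if and only if some two inputs are not orthogonal.*

The proofs are in Appendix B.

**Remark 3.5.** (i) The floor is already present at $r=2$ and does not depend on $k$. By conditioning, it also covers synthetic minibatches and augmentations drawn independently of the initialization.

(ii) The real dataset has $\Delta=0$ and path error of order $h$, so it misses the TM optimum by a factor of order $N$. Any synthetic set that comes within a constant factor of the optimum must have gradient error at least of order $h$.

## 4 Rigidity Law for Endpoint Matching

We now fix one synthetic loss and leave the intermediate iterates free. Suppose that $F(0)=0$, and put $A=D\Phi(0)=I-\eta H(0)$.

**Definition 4.1 (Compressibility).** The map $\Phi$ is *$(M,N)$-compressible* if some $g$ that is $C^\infty$ near $0$ satisfies $\Psi(0)=0$, $D\Psi(0)\succ0$, and $\Psi^N=\Phi^M$ near $0$.

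The first two conditions are automatic when $\nabla g$ is globally $L$-Lipschitz and $hL<1$. In that case $D\Psi\succ0$ and every nonzero step decreases $g$, so periodic points are fixed.

**Theorem 4.2 (Rigidity law).** *Let $f$ be analytic near $0$, with $F(0)=0$ and $0\prec\eta H(0)\prec I$. The following are equivalent.*

*(i) $\Phi$ is $(M,N)$-compressible for one pair $M\ne N$.*

*(ii) $\Phi$ is $(M,N)$-compressible for every pair.*

*(iii) There is an analytic function $\psi(y)=\frac12\|y\|^2+\psi_3(y)+\psi_4(y)+\cdots$, with $\psi_m$ homogeneous of degree $m$, such that near $0$*
$$\Phi=\nabla\psi\circ A\circ(\nabla\psi)^{-1},$$
*and the matrices $A,\nabla^2\psi_3(y),\nabla^2\psi_4(y),\dots$ commute pairwise for each $y$.*

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.2.*

*(a) If $H(0)$ has simple spectrum, then (i) holds if and only if, near $0$, $f$ is a sum of univariate functions of the eigen-coordinates.*

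*(b) If $f$ is analytic on $\mathbb R^p$ and $\Phi^m$ is a gradient field for one $m\ge2$, then $\Phi^m$ is a gradient field for every $m$.*

*(c) If (iii) fails and $M\ne N$, then $\inf_{g\in\mathcal S}\mathcal M_{\rm end}>0$ for every smooth class $\mathcal S$ whose Hessian bound $L$ satisfies $hL<1$.*

The proofs are in Appendix C.

**Remark 4.4 (Repeated eigenvalues).** When $A=aI$, there are compressible losses that are not separable.

(i) Let $Q$ be any convex homogeneous polynomial of degree $m\ge4$, and take $\psi=\frac12\|y\|^2+Q$. Then $\Phi=a^{m-1}\mathrm{id}+(a-a^{m-1})\,\mathrm{prox}_Q$. The corresponding loss is a Moreau envelope with weight decay:
$$\eta f(\theta)=\tfrac{1-a}{2}\|\theta\|^2+(a-a^{m-1})\min_y\big\{Q(y)+\tfrac12\|\theta-y\|^2\big\}.$$

(ii) Let $f=\frac\lambda2\|\theta\|^2+\frac16B[\theta,\theta,\theta]$, with $B$ symmetric and $0<\eta\lambda<1$. Put $x\bullet y=B_xy=B[x,y,\cdot]$. By Theorem 4.2 it suffices to test whether
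$$D\Phi^2(x)=(aI-\eta B_{\Phi(x)})(aI-\eta B_x)$$
is symmetric. Since $\Phi(x)=ax-\frac\eta2x\bullet x$, this means $[B_x,B_{x\bullet x}]=0$. So $\Phi$ is compressible exactly when $\bullet$ defines a Jordan algebra.

The commutator also gives a quantitative bound for endpoints. Here the critical point may be a saddle or degenerate.

**Theorem 4.5 (Endpoint rate).** *Suppose that $F(0)=0$ and $D\mathfrak C_f(0)\ne0$, and fix $T$. For every smooth class $\mathcal S$ and every $\xi>0$, there are $c,h_0>0$ such that, for all integers $r\ge2$ and all $h=T/N\le h_0$,*
$$\inf_{g\in\mathcal S}\mathcal M_{\rm end}\ \ge\ c\,h^{2+\xi}.$$
*The losses $g^\star$ with $h\le1$ form a smooth class and satisfy $\mathcal M_{\rm end}\le Ch^2$.*

The proof is in Appendix D. In an eigenbasis of $H(0)$ with eigenvalues $\lambda_i$, the hypothesis says that $(\lambda_i-\lambda_j)\lambda_l\,\partial_{ijl}f(0)\ne0$ for some $i,j,l$. This is a generic condition when $p\ge2$.

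## 5 Conclusion and Limitations

Changing the data can improve a shortened training run from first-order to second-order accuracy, and in general no further. The obstruction is the rotation of the Hessian during training. Exact compression requires the special structure of Theorem 4.2.

**Limitations.** The floors concern TM objectives and do not imply a floor on test risk. The real run is full-batch gradient descent, and neither run uses momentum. The rates are asymptotic in $h$, with constants that may depend on the dimension. Theorem 4.5 leaves a factor $h^{\xi}$ open, and Theorem 4.2 does not cover degenerate minima. We report no experiments.

## A Related Work

**Limits of trajectory matching.** Li et al. (2026) compress quadratic training exactly and show that separately compressed datasets need not combine. Nganjimi et al. (2026) describe a bottleneck caused by the span of the available synthetic gradients. Our obstruction persists when that span is the whole space.

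**Conservative iterates.** Charles & Rush (2022) is the closest work, and corresponds to exact matching with $N=1$. They show that all iterates are gradient fields for quadratic losses, separable losses and generalized linear models with orthogonal inputs. They give examples where this fails, and ask how conservativity of different iterates is related (their Section 4, open question 1). Theorem 4.2 supplies a converse to such examples, valid for every $N$. Corollary 4.3(b) answers their question within our class. Lavenant & Santambrogio (2022) used noncommuting Hessians to show that a certain flow map is not a gradient.

**Modified equations.** The loss $g^\star$ is not new. It cancels the implicit regularizer of Barrett & Dherin (2021), following the modifying-integrator idea of Chartier et al. (2007). The next correction in that expansion is generally not a gradient. That fact alone gives no lower bound against rough or time-varying losses, or against cancellation between steps.

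## B Proofs for the Saturation Law

Constants, including those in $O(\cdot)$, are independent of $h$, $r$ and $(g_t)$.

### B.1 Technical lemmas

A *loop* is a Lipschitz map $\mathbb R/2\pi\mathbb Z\to\mathbb R^p$. We use the classical circulation pairing
$$\Omega(\alpha,\beta)=\int_0^{2\pi}\langle\alpha(u),\beta'(u)\rangle\,du .$$
It is bilinear, antisymmetric, and unchanged by adding a constant to either loop. For every $g$ with Lipschitz gradient,
$$|\Omega(\alpha,\beta)|\le\|\alpha\|_{L^1}\|\beta'\|_\infty,\qquad \Omega(\nabla g\circ\alpha,\alpha)=\int_0^{2\pi}(g\circ\alpha)'\,du=0. \tag{1}$$
In particular, $\Omega$ vanishes between a loop and its image under one gradient step.

Fix a smooth loop $\gamma$ of initializations. Let $\alpha_t$ be its image after $t$ synthetic steps, and put
$$\beta_t=\Phi^{rt}\circ\gamma,\qquad e_t=\alpha_t-\beta_t,\qquad E_t=\|e_t\|_{L^1}.$$

**Lemma B.1 (Circulation forces error).** *Let $V=e^{LT}\|\gamma'\|_\infty$. For every $(g_t)\in\mathcal G_L$ and every $m\le N$,*
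$$\Big|\sum_{t<m}\Omega(\beta_t,\beta_{t+1})\Big|\le V\Big(E_m+4Lh\sum_{t\le m}E_t\Big).$$

*Proof.* Real and synthetic steps are $(1+\eta L)$- and $(1+hL)$-Lipschitz, respectively. So all loops in both runs have speed at most $V$. It follows that
$$\|(\beta_{t+1}-\beta_t)'\|_\infty\le hLV,\qquad \|(\alpha_{t+1}-\alpha_t)'\|_\infty\le hLV .$$
Put $q_t=\Omega(e_t,\beta_t)$. Expanding $0=\Omega(\alpha_t,\alpha_{t+1})$ and using antisymmetry gives
$$\Omega(\beta_t,\beta_{t+1})=q_{t+1}-q_t-\Omega(e_t+e_{t+1},\beta_{t+1}-\beta_t)-\Omega(e_t,e_{t+1}-e_t).$$
By (1), the last two terms have total size at most $hLV(3E_t+E_{t+1})$. Sum over $t<m$, and use $q_0=0$ and $|q_m|\le VE_m$. ∎

**Lemma B.2 (Circulation of the real run).** *Let $\mathcal W(b)=\Omega(F\circ b,(HF)\circ b)$. Uniformly over $C^1$ loops $b$ of speed at most $V$,*
$$\Omega(b,\Phi^r\circ b)=\frac{1-r^{-2}}6\,h^3\,\big(\mathcal W(b)+O(h)\big).$$

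*Proof.* Put $b_j=\Phi^j\circ b$ and $v_j=b_{j+1}-b_j=-\eta F\circ b_j$. Since $\Omega(b_j,v_j)=0$,
$$\Omega(b_0,b_r)=\sum_{j<r}\Omega(b_0-b_j,v_j)=-\sum_{0\le i<j<r}\Omega(v_i,v_j-v_i).$$
For $j\le r$ we have $\|b_j-b\|_{C^1}=O(h)$, and
$$v_{j+1}-v_j=\eta^2\int_0^1H(b_j+sv_j)\,F(b_j)\,ds .$$
Hence, in the $C^1$ norm,
$$v_i=-\eta\big(F\circ b+O(h)\big),\qquad v_j-v_i=(j-i)\eta^2\big((HF)\circ b+O(h)\big).$$
The claim follows from $\sum_{0\le i<j<r}(j-i)=(r^3-r)/6$. ∎

### B.2 Proof of Theorem 3.2

**Step B.2.1 Choice of loops.** Let $K=D(HF)=\frac12\nabla^2\|F\|^2$, so that $\mathfrak C_f=[H,K]$ is antisymmetric. In case (i), choose $x_0$ and orthonormal vectors $w_1,w_2$ with $\langle w_1,\mathfrak C_f(x_0)w_2\rangle>0$. Let
$$\gamma_x(u)=x+\rho(w_1\cos u+w_2\sin u).$$
Expanding $F$ and $HF$ at $x$ gives
$$\mathcal W(\gamma_x)=\pi\rho^2\big(\langle Hw_1,Kw_2\rangle-\langle Hw_2,Kw_1\rangle\big)+O(\rho^3)=\pi\rho^2\langle w_1,\mathfrak C_f(x)w_2\rangle+O(\rho^3).$$
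We can therefore fix $\rho>0$, $\omega>0$ and a ball $U$ around $x_0$ such that $\mathcal W(\gamma_x)\ge2\omega$ for all $x\in U$.

Take $\gamma=\gamma_x$. Then $\|\beta_t-\gamma_x\|_{C^1}=O(th)$. So there is $T_0\in(0,T]$, independent of $x\in U$, such that $\mathcal W(\beta_t)\ge\omega$ for $t\le m_0:=\lfloor T_0/h\rfloor$.

**Step B.2.2 Accumulation.** For small $h$, Lemma B.2 gives $\Omega(\beta_t,\beta_{t+1})\ge\omega h^3/16$ for $t<m_0$. By Lemma B.1,
$$\frac{\omega}{16}\,mh^3\le V\Big(E_m+4Lh\sum_{t\le m_0}E_t\Big),\qquad 1\le m\le m_0 .$$
Multiply by $h$ and sum over $m$. Since $T_0/2\le hm_0\le T$, we obtain
$$h\sum_{t\le m_0}E_t\ \ge\ \frac{\omega T_0^2}{128\,V(1+4LT)}\,h^2. \tag{2}$$

**Step B.2.3 From loops to random initializations.** The density of $\mathsf P$ is at least some $d_0>0$ on the $\rho$-neighborhood of $U$. For fixed $u$, the map $x\mapsto\gamma_x(u)$ is a translation. Fubini's theorem therefore gives
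$$\int_UE_t\,dx\le\frac{2\pi}{d_0}\,\mathbb E\|\theta^{(s)}_t-\theta^{(\tau)}_{rt}\|.$$
Integrating (2) over $U$ proves the lower bound.

**Step B.2.4 Upper bounds.** Taylor expansion of $\Phi^r=\mathrm{id}-\eta\sum_{j<r}F\circ\Phi^j$ gives, uniformly on $\mathbb R^p$,
$$\Phi^r=\mathrm{id}-hF+\frac{h(h-\eta)}2HF-\binom r3\eta^3H^2F-\frac{\eta^3}2\sum_{j<r}j^2\,\nabla^3f[F,F]+O(h^4). \tag{3}$$
The first three terms equal $\mathrm{id}-h\nabla g^\star$, and the rest is $O(h^3)$. For small $h$, $\nabla g^\star$ is $L$-Lipschitz. For any $g$, telescoping gives
$$\sup\|\Psi^t-\Phi^{rt}\|\le Ne^{LT}\sup\|\Psi-\Phi^r\|,\qquad t\le N. \tag{4}$$
This completes (i).

Now suppose $\mathfrak C_f\equiv0$. Then $D(H^2F)=\nabla^3f[HF]+HK$ is symmetric, so $H^2F$ is a gradient. So is
$$\nabla^3f[F,F]=\nabla\langle F,HF\rangle-2H^2F .$$
Thus the explicit terms in (3) sum to $\mathrm{id}-h\nabla g$ for some $g$ with $\nabla^2g=H+O(h)$. Applying (4) proves (ii). ∎

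### B.3 Proof of Corollary 3.3

Since $K(x_0)\ne0$, the field $HF$ is not identically zero. Choose a ball $U$, a unit vector $w$ and constants $\omega>0$, $T_0\in(0,T]$ such that $\langle w,HF\rangle\ge\omega$ along real runs started in $U$, up to time $T_0$.

For one such initialization, put $e_t=\theta^{(s)}_t-\theta^{(\tau)}_{rt}$. By (3),
$$e_{t+1}-e_t=-\tfrac{h(h-\eta)}2(HF)(\theta^{(\tau)}_{rt})+O\big(h\|e_t\|+h\Delta+h^3\big).$$
Take the inner product with $w$ and sum over $t<m$, where $m\le T_0/h$. Since $h-\eta\ge h/2$, for small $h$ we get
$$c\,mh^2\le\|e_m\|+Ch\sum_{t<m}\|e_t\|+C\,mh\,\Delta .$$
Multiplying by $h$ and summing over $m$ gives $c'h\le h\sum_{t\le N}\|e_t\|+\Delta$. Integrate over $U$ with respect to $\mathsf P$. ∎

### B.4 Proof of Corollary 3.4

Absorb the labels into the inputs $x_i$. Then $f=\frac1n\sum_i\sigma(u_i)$, where $u_i=\langle x_i,\theta\rangle$ and $\sigma(u)=\log(1+e^{-u})$. We have
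$$\mathfrak C_f=\frac1{n^2}\sum_{i<j}c_{ij}\,\langle x_i,x_j\rangle\,(x_ix_j^\top-x_jx_i^\top),$$
where
$$c_{ij}=\sigma''(u_i)\sigma'''(u_j)\langle x_j,F\rangle-\sigma''(u_j)\sigma'''(u_i)\langle x_i,F\rangle .$$
This vanishes for orthogonal inputs.

Conversely, the matrices $x_ix_j^\top-x_jx_i^\top$ are linearly independent, so it suffices to show $c_{ij}\not\equiv0$. The margins can be chosen freely. Set $u_i=0$, so that $\sigma'''(u_i)=0$. Then $c_{ij}\neq0$ for all but at most two values of $u_j$, because $\sigma'''$ vanishes only at $0$ and $\langle x_j,F\rangle$ is strictly increasing in $u_j$. ∎

## C Proofs for the Rigidity Law

### C.1 Technical lemmas

For distinct $\alpha,\beta>0$,
$$x\mapsto\frac{\sinh\alpha x}{\sinh\beta x}\quad\text{is strictly monotone on }(0,\infty). \tag{5}$$
Indeed, its logarithmic derivative is $(\alpha x\coth\alpha x-\beta x\coth\beta x)/x$, and $y\coth y$ is strictly increasing.

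For $x,y>0$, let $z=\frac12\log(x/y)$ and
$$S_M(x,y)=\sum_{m<M}x^{M-1-m}y^m=(xy)^{(M-1)/2}\,\frac{\sinh Mz}{\sinh z}.$$
Since $M=rN$ and $h=r\eta$,
$$\frac{\eta\,S_M(x,y)}{h\,S_N(x^r,y^r)}=(xy)^{(r-1)/2}\chi(z),\qquad \chi(z)=\frac{\sinh rz}{r\sinh z},\quad \chi(0)=1. \tag{6}$$
The function $\chi$ is even. For $r\ne1$ it is injective on $[0,\infty)$, by (5).

**Lemma C.1 (Two ratios force commutation).** *Let $a\ne b$ lie in $(0,1)$. Let $W(s)=I+\sum_{m\ge1}W_ms^m$ be a formal series of real square matrices. Suppose that $W(s)^\top W(cs)$ is symmetric for both $c=a$ and $c=b$. Then all $W_m$ are diagonal in one orthonormal basis.*

*Proof.* We use induction on the size of the matrices. If every $W_m$ is scalar, there is nothing to prove. Otherwise, let $m$ be the first index with $W_m$ nonscalar.

Multiplication by a scalar series with constant term $1$ preserves both the hypothesis and the conclusion. We may therefore assume $W=I+W_ms^m+\cdots$. At order $m$, the hypothesis says that $W_m^\top+c^mW_m$ is symmetric, so $W_m$ is symmetric.

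Split the space into an eigenspace of $W_m$, with eigenvalue $d$, and its orthogonal complement:
$$W=\begin{pmatrix}D_1&X\\Y^\top&D_2\end{pmatrix},\qquad D_1=I+ds^mI+\cdots,\qquad D_2=I+s^mR+\cdots .$$
Here $R-dI$ is invertible and $X,Y=O(s^{m+1})$. The upper right block of the hypothesis reads
$$D_1(s)^\top X(cs)-D_1(cs)^\top X(s)=Y(cs)D_2(s)-Y(s)D_2(cs).$$

Suppose that $l>m$ is the first index with $(X_l,Y_l)\ne0$. Order $l$ gives $X_l=Y_l$. Order $l+m$ then gives
$$X_{l+m}-Y_{l+m}=\frac{c^m-c^l}{1-c^{l+m}}\;X_l(R-dI).$$
With $c=e^{-2x}$, the fraction equals $\sinh((l-m)x)/\sinh((l+m)x)$. By (5) it takes different values at $c=a$ and $c=b$, while the left side does not depend on $c$. Hence $X_l=Y_l=0$, a contradiction.

So $X=Y=0$, and the induction hypothesis applies to $D_1$ and $D_2$. ∎

### C.2 Proof of Theorem 4.2

Clearly (ii) implies (i). The first two steps show that (i) implies (iii).

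**Step C.2.1 Distinct eigenspaces decouple.** Choose orthonormal coordinates with $A=\mathrm{diag}(a_i)$, where $a_i=e^{-t_i}$ and $t_i>0$. Positive definite roots are unique, so $D\Psi(0)=A^r$.

Call a monomial *mixed* if it involves coordinates from two different eigenspaces of $A$. The quadratic parts of $f$ and $g$ contain no mixed monomial. Suppose that $m\ge3$ is the least degree in which the Taylor series of $f$ or $g$ contains one.

Let $\tilde f$ be the mixed part of $f$ in degree $m$. Then $\Phi=\Phi_0-\eta\nabla\tilde f+O(\|x\|^m)$, where $\Phi_0$ acts separately on the eigenspaces. By induction on $M$,
$$\Phi^M(x)=\Phi_0^M(x)-\eta\sum_{j<M}A^{M-1-j}\nabla\tilde f(A^jx)+O(\|x\|^m).$$
The analogous formula holds for $\Psi^N$.

Let $x^\nu$ be mixed of degree $m$, with Taylor coefficients $f_\nu$ and $g_\nu$, and let $\nu_i\ge1$. The monomial $x^\nu/x_i$ involves a coordinate outside the eigenspace of $x_i$. It therefore cannot occur in component $i$ of a map that acts separately on the eigenspaces. Comparing its coefficients in component $i$ of $\Psi^N=\Phi^M$ gives
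$$h\,g_\nu\,S_N\big(a_i^r,(a^\nu/a_i)^r\big)=\eta\,f_\nu\,S_M(a_i,a^\nu/a_i).$$
By (6),
$$g_\nu=f_\nu\,(a^\nu)^{(r-1)/2}\chi(z_i),\qquad z_i=\tfrac12\langle\nu,t\rangle-t_i .$$

Choose $i,j$ in the support of $\nu$ with $t_i\ne t_j$. Since $m\ge3$ and all entries of $t$ are positive,
$$z_i^2-z_j^2=(t_j-t_i)\big(\langle\nu,t\rangle-t_i-t_j\big)\ne0 .$$
Hence $\chi(z_i)\ne\chi(z_j)$, which forces $f_\nu=g_\nu=0$. This contradicts the choice of $m$.

Thus the analytic function $f$ and the Taylor series of $g$ both split into sums over the eigenspaces. It suffices to construct $\psi$ on each eigenspace and add the results.

**Step C.2.2 One eigenspace.** Now $A=aI$ with $0<a<1$. We use Poincaré's linearization theorem (see Arnold, 1988, Ch. 5): an analytic germ that fixes $0$ and has derivative $aI$ is conjugate to $aI$ by an analytic germ tangent to the identity. So there is an analytic $\kappa$ with
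$$\kappa(0)=0,\qquad D\kappa(0)=I,\qquad \Phi(\kappa(y))=\kappa(ay).$$

The formal series $\kappa^{-1}\circ\Psi\circ\kappa$ commutes with its own $N$-th iterate, which is $a^MI$. Comparing homogeneous terms shows that it is linear. It therefore equals $bI$, where $b=a^r\ne a$.

Differentiating the two conjugacies gives
$$D\Phi(\kappa(y))=a\,D\kappa(ay)D\kappa(y)^{-1},\qquad D\Psi(\kappa(y))=b\,D\kappa(by)D\kappa(y)^{-1}$$
as formal series, and both are symmetric. For each fixed $y$, the series $W(s)=D\kappa(sy)$ thus satisfies the hypothesis of Lemma C.1. Its coefficients are symmetric and commute.

Symmetry of $D\kappa$ gives $\kappa=\nabla\psi$ for an analytic $\psi$. The coefficients of $W$ are the matrices $\nabla^2\psi_{m+2}(y)$, which proves (iii).

**Step C.2.3 (iii) implies (ii).** Since $\nabla^2\psi$ commutes with $A$, the function $\psi$ splits over the eigenspaces of $A$. We may again assume $A=aI$.

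For any $r=M/N$, set $\Psi=\nabla\psi\circ(a^rI)\circ(\nabla\psi)^{-1}$. Then $\Psi^N=\Phi^M$, and
$$D\Psi(\nabla\psi(y))=a^r\,\nabla^2\psi(a^ry)\,\nabla^2\psi(y)^{-1}.$$
The two Hessians commute by (iii), so $D\Psi$ is symmetric. Hence $\Psi=\mathrm{id}-h\nabla g$ for an analytic $g$ near $0$, with $\Psi(0)=0$ and $D\Psi(0)=a^rI\succ0$. ∎

### C.3 Proof of Corollary 4.3

(a) Necessity is Step C.2.1. For sufficiency, linearize each coordinate separately. In one dimension every map is a gradient and all matrices commute, so (iii) holds.

(b) Taking $\Psi=\Phi^m$ shows that $\Phi$ is $(m,1)$-compressible. By Theorem 4.2, every iterate has a symmetric Jacobian near $0$. By analyticity this holds on all of $\mathbb R^p$.

(c) Suppose the infimum is zero, and normalize a minimizing sequence by $g(0)=0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly with all derivatives. By Fatou's lemma and continuity, the limit satisfies $\Psi^N=\Phi^M$ everywhere. Since $hL<1$, Definition 4.1 is satisfied, which contradicts Theorem 4.2. ∎

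## D Proof of the Endpoint Rate (Theorem 4.5)

The upper bound follows from (3) and (4). For the lower bound, let $L$ bound the Hessians of $f$ and of all $g\in\mathcal S$, and assume $hL\le1/2$. Fix $g\in\mathcal S$. We may assume that $\mathcal M_{\rm end}$ is below a small constant. Take any small $\epsilon>\mathcal M_{\rm end}$.

**Step D.1 Derivatives at the critical point.** Fix an integer $s\ge3$ and let $e=\Psi^N-\Phi^M$. By the chain rule and the discrete Grönwall inequality, the derivatives of $e$ of orders $1,\dots,s$ are bounded independently of $h$, $r$ and $g$.

On a ball of small radius $\rho$ around $0$, the mean of $\|e\|$ is at most $C\epsilon\rho^{-p}$. On the same ball, $e$ is within $C\rho^s$ of its Taylor polynomial of degree $s-1$. Equivalence of norms on polynomials gives
$$\rho^m\|D^me(0)\|\le C(\epsilon\rho^{-p}+\rho^s),\qquad m=0,1,2.$$
Take $\rho=\epsilon^{1/(s+p)}$. Then $e(0)$, $De(0)$ and $D^2e(0)$ are all $O(\delta)$, where $\delta=\epsilon^{(s-2)/(s+p)}$.

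**Step D.2 Gradient and Hessian of $g$.** Put $y_t=\Psi^t(0)$. For $t\le N$,
$$e^{-2LT}\|\nabla g(0)\|\le\|\nabla g(y_t)\|\le e^{LT}\|\nabla g(0)\|.$$
Each step decreases $g$ by at least $\frac h2\|\nabla g(y_t)\|^2$. Since $y_N=e(0)=O(\delta)$,
$$c\|\nabla g(0)\|^2\le g(0)-g(y_N)\le C\delta\|\nabla g(0)\|+C\delta^2 .$$
Thus $\nabla g(0)=O(\delta)$, and $y_t=O(\delta)$ for all $t\le N$.

It follows that $D\Psi(y_t)=D\Psi(0)+O(h\delta)$. Multiplying these matrices and using $De(0)=O(\delta)$ gives $D\Psi(0)^N=A^M+O(\delta)$.

The function $x^{1/N}$ is $O(h)$-Lipschitz on $[e^{-2LT},\infty)$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm. Therefore
$$D\Psi(y_t)=A^r+O(h\delta),\qquad t\le N. \tag{7}$$

**Step D.3 Third derivatives of $g$.** The chain rule gives
$$D^2\Psi^N(0)[v,w]=-h\sum_{t<N}D\Psi^{N-1-t}(y_{t+1})\,\nabla^3g(y_t)\big[D\Psi^t(0)v,\,D\Psi^t(0)w\big],$$
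and similarly for $\Phi^M$. Insert (7) and $\nabla^3g(y_t)=\nabla^3g(0)+O(\delta)$. Work in an eigenbasis of $H(0)$, with $a_i=1-\eta\lambda_i=e^{-t_i}$. Since $D^2e(0)=O(\delta)$,
$$h\,\partial_{ijl}g(0)\,S_N(a_i^r,a_j^ra_l^r)=\eta\,\partial_{ijl}f(0)\,S_M(a_i,a_ja_l)+O(\delta).$$
The factor $hS_N$ is bounded below by a positive constant, so (6) yields
$$\partial_{ijl}g(0)=\partial_{ijl}f(0)\,(a_ia_ja_l)^{(r-1)/2}\,\chi\Big(\frac{t_j+t_l-t_i}2\Big)+O(\delta).$$

The left side is symmetric in $i$ and $j$, and $(a_ia_ja_l)^{(r-1)/2}$ is bounded below. Choose $i,j,l$ with $(\lambda_i-\lambda_j)\lambda_l\,\partial_{ijl}f(0)\ne0$. Exchanging $i$ and $j$ and subtracting gives
$$|\chi(z_+)-\chi(z_-)|\le C\delta,\qquad z_\pm=\tfrac12\big(t_l\pm(t_j-t_i)\big).$$

**Step D.4 Conclusion.** For integer $r$,
$$\chi(z)=\frac1r\sum_{m<r}\cosh\big((r-1-2m)z\big).$$
This is a power series in $z^2$ with nonnegative coefficients, and the coefficient of $z^2$ is $(r^2-1)/6$. Hence
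$$C\delta\ \ge\ \frac{r^2-1}6\,|z_+^2-z_-^2|=\frac{r^2-1}6\,|t_l(t_j-t_i)|\ \ge\ c\,r^2\eta^2=c\,h^2 .$$
So $\epsilon\ge c'h^{2(s+p)/(s-2)}$. Choose $s$ so large that this exponent is at most $2+\xi$, and let $\epsilon$ decrease to $\mathcal M_{\rm end}$. ∎
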